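\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheoremstyle{test}{}{}{\rm}{}{\bf}{}{ }{}
\theoremstyle{test}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{de}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\QED}{\hfill $\Box$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\DEF}{\stackrel{\rm def}{=}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1:}}

\title{The Field Size Required for Strong Security of\\
Shamir's Ramp Secret Sharing Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $(k,L,n)$-threshold ramp secret sharing scheme in which $L$ secret symbols are the lowest coefficients of a Shamir polynomial over $\F_q$. It is known that this scheme is not strongly secure for some evaluation points. In this paper, it is shown that for sufficiently large $L$ it is not strongly secure for {\em any} evaluation points unless $q\ge\lfloor 2n/L\rfloor^{\sqrt L/40}$, while some field of size at most $(8n)^L$ always suffices. Hence, strong security is possible over a field of size polynomial in $n$ if and only if $L$ is bounded. The loss of strong security over smaller fields is also determined up to a constant factor in a wide range: if $L$ is sufficiently large, $2L\le k=O(L)$, and $n^3\le q\le(2n/L)^{\sqrt L/200}$, then the best evaluation points lower the threshold of strong security by $\Theta(L\log(2n/L)/\log q)$. As a byproduct, an $n\times n$ Vandermonde matrix over $\F_q$ without singular square submatrices requires $q\ge2^{\Omega(\sqrt n)}$.
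\end{abstract}

\section{Introduction}
A secret sharing (SS) scheme \cite{Sha,Bla} distributes a secret among $n$ shares so that only designated sets of shares can recover it. In a $(k,L,n)$-threshold {\em ramp} SS scheme \cite{BM,Yam}, the secret consists of $L$ symbols, any $k$ shares determine it, and any $k-L$ shares are independent of it. Each share can then be as short as one symbol. In exchange, sets of intermediate size obtain partial information. Yamamoto \cite{Yam} called a ramp SS scheme {\em strong} if any $k-j$ shares are independent of any $j$ of the secret symbols.

The most direct way to obtain a ramp SS scheme is to use the lowest $L$ coefficients of Shamir's polynomial as the secret. Iwamoto and Yamamoto \cite{IY} observed that this scheme is not always strong: in their example over $\F_{17}$ with $k=4$ and $L=2$, three shares reveal a secret symbol. The example does not tell us whether the fault lies in the scheme or in the choice of its evaluation points. The dealer is free to choose these points, and generic points over a sufficiently large field do give a strong scheme. Hence, the questions are how large the field must be, and how much security is lost over a smaller one.

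One can obtain strong security by changing the scheme. Optimal strong threshold schemes correspond to MDS codes of length $n+L$ \cite{Yam,JM,Sti}, and $q\ge n+L$ suffices if the secret symbols are {\em values} of the polynomial \cite{NT}. For general access structures, a linear transformation of the secret makes every partially decryptable scheme strong \cite{IY}, and the same holds for every linear scheme over a sufficiently large field \cite{EK,EKN}. Less is known about the unchanged scheme. For $L=2$, it is strong exactly when a Roth--Lempel code \cite{RL} is MDS. Schinzel, Spie\.z and Urbanowicz \cite{SSU} studied evaluation points for which no $k-1$ shares reveal a coefficient, and proved that they exist for large $q$. For $L=k$, strong security means that a Vandermonde matrix has no singular square submatrix. Such submatrices have been studied in connection with erasure codes \cite{LF,Shp}, and sufficient conditions for their absence are known for Fourier matrices \cite{EmK}. To our knowledge, no superpolynomial lower bound on $q$ was known that holds for all finite fields and all evaluation points.

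In this paper, we prove such a bound. In section 2, we define the {\em defect} $\delta$ of a scheme, which is the amount by which its threshold of strong security falls below $k$, and we express $\delta$ in terms of vanishing coefficients of power series. In section 3, we give a lower bound on $\delta$ for arbitrary evaluation points. It implies that a strong scheme with $L\ge10^8$ requires
\[
q\ge\lfloor 2n/L\rfloor^{\sqrt L/40}.
\]
In section 4, we show that a field of size at most $(8n)^L$ suffices, so that polynomial size is possible exactly when $L$ is bounded. We also show that the lower bound on $\delta$ is optimal up to a constant factor if $L$ is large, $2L\le k=O(L)$, and $n^3\le q\le(2n/L)^{\sqrt L/200}$. We do not close the gap between the exponents $\sqrt L$ and $L$ for the field size itself, and we have not optimized the constants.

The lower bound is proved by choosing a set of shares in two random halves. Each half contributes a power series whose successive blocks of coefficients have large conditional entropy. One random polynomial hashes most of these blocks to almost uniform field elements, and we couple the two halves so that their hash values cancel. The use of a random hyperplane to find linear dependencies appears in the field size bounds of Gopi, Guruswami and Yekhanin \cite{GGY}. The use of one hash function for all blocks of a source comes from the theory of randomness extraction \cite{CG,HILL,Zuc}.

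\section{Background and Preliminaries}
Let $1\le L\le k\le n$, and let $\F_q$ be a finite field with $q>n$. The secret $S=(S_1,\ldots,S_L)$ is uniformly distributed on $\F_q^L$, and the shares are $V_1,\ldots,V_n$. We write $[n]=\{1,\ldots,n\}$, $V_A=(V_i)_{i\in A}$ and $S_J=(S_j)_{j\in J}$. Logarithms are natural. The coefficient of $x^j$ in a formal power series $h$ is denoted by $[x^j]h$, and it is zero for $j<0$. A power series is a {\em unit} if its constant term is nonzero.

\begin{de}[\cite{BM,Yam}]
The shares form a {\em $(k,L,n)$-threshold ramp SS scheme} if
\[
H(S|V_A)=\frac{L-\ell}{L}H(S)
\]
whenever $|A|=k-L+\ell$ and $0\le\ell\le L$. The scheme is {\em strong} if $I(S_J;V_A)=0$ whenever $|A|+|J|\le k$. \QED
\end{de}

We measure the failure of strong security as follows. In the terminology of \cite{KUM}, a scheme with defect $\delta$ is $(k-1-\delta)$-strongly secure.

\begin{de}
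The {\em defect} of a $(k,L,n)$-threshold ramp SS scheme is the least integer $\delta\ge0$ such that $I(S_J;V_A)=0$ whenever $|A|+|J|\le k-\delta$. \QED
\end{de}

A scheme is strong if and only if $\delta=0$. Every ramp SS scheme has $\delta\le L-1$, because $k-L$ shares are independent of $S$.

\begin{de}\label{shamir.def}
Let $\alpha_1,\ldots,\alpha_n$ be distinct nonzero elements of $\F_q$, called the {\em evaluation points}. {\em Shamir's ramp scheme} is given by $V_i=f(\alpha_i)$, where
\[
f(x)=S_1+S_2x+\cdots+S_Lx^{L-1}+R_1x^L+\cdots+R_{k-L}x^{k-1}
\]
and $R_1,\ldots,R_{k-L}$ are uniform random elements of $\F_q$, independent of each other and of $S$. \QED
\end{de}

For this scheme, put
\[
y_i\DEF\frac1{\alpha_i},\qquad g_A(x)\DEF\prod_{i\in A}(1-y_ix).
\]
For a power series $h$, let $z(h)$ be the number of $j\in\{0,1,\ldots,L-1\}$ with $[x^j]h=0$. The next lemma describes the information that leaks.

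\begin{lem}\label{leak.lem}
Let $|A|=k-L+\ell$ with $1\le\ell\le L$. The linear forms in $S$ that are determined by $V_A$ are exactly
\begin{equation}\label{form.eq}
\sum_{j=1}^L S_j\,[x^{L-j}]\frac{u}{g_A},\qquad u\in\F_q[x],\ \deg u<\ell .
\end{equation}
Consequently, the defect of Shamir's ramp scheme is
\begin{equation}\label{defect.eq}
\delta=\max\left\{z(u/g_A)-\ell+1\right\},
\end{equation}
where the maximum is over all such $\ell$ and $A$, and all $u\ne0$ with $\deg u<\ell$. \QED
\end{lem}

\pf{Lemma \ref{leak.lem}}
The polynomials $f$ with $V_A=0$ are $f=g_Aw$ with $\deg w<L-\ell$. Since $g_A$ is a unit, their secrets form a subspace of dimension $L-\ell$. A linear form in $S$ is determined by $V_A$ if and only if it vanishes on this subspace. The form (\ref{form.eq}) equals $[x^{L-1}](uf/g_A)$. For $f=g_Aw$, this is $[x^{L-1}](uw)=0$, because $\deg(uw)\le L-2$. The forms (\ref{form.eq}) make up a space of dimension $\ell$, and hence there are no others. The same description of $f$ shows that sets with $|A|\le k-L$ determine no nonzero form.

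By linearity, $I(S_J;V_A)>0$ holds if and only if $V_A$ determines a nonzero form supported in $J$. The support $J$ of (\ref{form.eq}) satisfies $|A|+|J|=k-(z(u/g_A)-\ell)$. This gives (\ref{defect.eq}), where the maximum is nonnegative because $\ell=1$ is allowed. \QED

\begin{ex}[\cite{IY}]
Let $q=17$, $k=4$ and $L=2$, and let $A$ correspond to the evaluation points $3,6,15$. Their inverses are $6,3,8$, whose sum is zero. Hence $1/g_A\equiv1\pmod{x^2}$, and (\ref{form.eq}) with $u=1$ shows that these three shares determine $S_2$. Thus $\delta=1$. \QED
\end{ex}

We will use the following form of the leftover hash lemma \cite{HILL}. By the {\em distance} of two distributions we mean their total variation distance.

\begin{lem}\label{hash.lem}
Let $W\in\F_q^w$ have distribution $\mu$, let $\eta>0$, and let $\beta=\Pr\{\mu(W)>\eta\}$. For $v\in\F_q^w$, let $\tau(v)$ be the distance of the inner product $\langle v,W\rangle$ from the uniform distribution on $\F_q$. Then the average of $\tau(v)$ over all $v$ is at most $\beta+\frac12\sqrt{q\eta}$. \QED
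\end{lem}

\pf{Lemma \ref{hash.lem}}
Let $\mu_0$ be the restriction of $\mu$ to the points of mass at most $\eta$, and let $P_v(c)=\mu_0\{a:\langle v,a\rangle=c\}$. Two distinct points have the same inner product with a fraction $1/q$ of all $v$. Hence
\[
\E_v\sum_{c}\left(P_v(c)-\frac{1-\beta}{q}\right)^2\le\sum_a\mu_0(a)^2\le\eta .
\]
By the Cauchy--Schwarz inequality, $\mu_0$ contributes at most $\frac12\sqrt{q\eta}$ to the average distance. The remaining mass contributes at most $\beta$. \QED

\section{Lower Bounds for Arbitrary Evaluation Points}
In this section, we show that no choice of evaluation points gives a small defect over a small field.

\begin{thm}\label{main.thm}
Let $1\le L\le k\le n<q$ and $D=\lfloor2n/L\rfloor$. Let $\kappa\ge256$ be an integer such that $q\le D^\kappa$. Then, for all evaluation points in $\F_q$, the defect of Shamir's ramp scheme satisfies
\begin{equation}\label{main.eq}
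\delta\ge\frac{L}{64\kappa}-21\kappa .
\end{equation}
\QED
\end{thm}

\begin{rem}
Fix $C$ and $\epsilon>0$, and suppose that $q\le n^C$ and $L\le n^{1-\epsilon}$. Then $\kappa$ can be taken to be a constant, and (\ref{main.eq}) gives $\delta=\Omega(L)$ for large $L$. Thus, the defect has the same order as the trivial upper bound $L-1$. What leaks is a linear combination of too few secret symbols; the theorem does not assert that a single symbol is revealed. \QED
\end{rem}

By Lemma \ref{leak.lem}, we have to find a polynomial $u$ of small degree and a set $A$ such that $u/g_A$ has many vanishing coefficients. They are supplied by the following proposition.

\begin{prop}\label{zero.prop}
Let $D\ge2$, $\kappa\ge256$, $r=16\kappa$ and $s\ge r$ be integers, and suppose that $q\le D^\kappa$. Let $Y_{t,0},Y_{t,1}$, $t\in[s]$, be $2s$ pairwise disjoint subsets of $\F_q\setminus\{0\}$, each of size $D$. Let $\varepsilon\in\{1,-1\}$, and let $h_1,\ldots,h_s$ be units. Then there are a set $B$ consisting of one element from each of the $2s$ subsets, and a polynomial $u\ne0$ with $\deg u<r$, such that
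\begin{equation}\label{zero.eq}
[x^j]\left(u\,h_j\prod_{y\in B}(1-yx)^\varepsilon\right)=0
\end{equation}
holds for at least $\dfrac{s}{8\kappa}-4\kappa-1$ indices $j\in[s]$. \QED
\end{prop}

We first describe one half of the random set $B$. Choose $b_1,\ldots,b_s$ independently, with $b_t$ uniform on $Y_{t,0}\cup Y_{t,1}$. Define $\sigma=(\sigma_1,\ldots,\sigma_s)\in\{0,1\}^s$ by $b_t\in Y_{t,\sigma_t}$, and put
\[
G\DEF\prod_{t=1}^s(1-b_tx)^\varepsilon .
\]
Let $G_j$ be the polynomial formed by the terms of $G$ of degree at most $j$. Define the random variable
\[
\iota_j\DEF-\log P(G_j|\sigma),
\]
where $P(G_j|\sigma)$ is the conditional probability of the value that $G_j$ actually takes. We have $\iota_0=0$. Also, $\iota_s=s\log D$, since $G_s$ determines the polynomial $\prod_t(1-b_tx)$ and hence every $b_t$.

We know nothing about how this information is spread over the coefficients, since that depends on the sets $Y_{t,0},Y_{t,1}$. However, the next lemma shows that the increments of $\iota_j$ are concentrated on average.

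\begin{lem}\label{var.lem}
For any $0\le j_0<j_1<\cdots<j_N\le s$, it holds that
\[
\sum_{i=1}^N\Var(\iota_{j_i}-\iota_{j_{i-1}})\le7s\log^2D .
\]
\QED
\end{lem}

\pf{Lemma \ref{var.lem}}
We may assume that $j_0=0$, since adding an interval does not decrease the sum. We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM}: if $X$ is a function of independent variables $b_1,\ldots,b_s$, and $X^{(t)}$ is any function of these variables other than $b_t$, then $\Var X\le\sum_t\E(X-X^{(t)})^2$.

Fix $t$. Let $G^{(t)}$ be the product $G$ with its $t$-th factor omitted, and let $\iota_j^{(t)}=-\log P(G_j^{(t)}|\sigma)$. This variable does not depend on $b_t$. Put
\[
\pi_i(b)\DEF\Pr\{b_t=b\mid\sigma,G_{j_i}\}.
\]
When $b_t$ is given, $G_j$ and $G_j^{(t)}$ determine each other. Hence $P(b_t,G_j|\sigma)=D^{-1}P(G^{(t)}_j|\sigma)$, which means that
\[
\iota_{j_i}-\iota_{j_i}^{(t)}=\log\bigl(D\pi_i(b_t)\bigr).
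\]
We apply the Efron--Stein inequality to each $X=\iota_{j_i}-\iota_{j_{i-1}}$, with $X^{(t)}=\iota^{(t)}_{j_i}-\iota^{(t)}_{j_{i-1}}$. It then suffices to prove, for each $t$, that
\begin{equation}\label{qv.eq}
\sum_{i=1}^N\E\log^2\frac{\pi_i(b_t)}{\pi_{i-1}(b_t)}
=\sum_{i=1}^N\sum_b\E\left[\pi_i(b)\log^2\frac{\pi_i(b)}{\pi_{i-1}(b)}\right]
\le7\log^2D .
\end{equation}
Terms with $\pi_i(b)=0$ are understood to be zero.

Let $\Psi(\xi)=\xi(\log^2\xi-4\log\xi)$ and $\Psi(0)=0$, so that $\Psi\ge0$ on $[0,1]$. We claim that
\begin{equation}\label{psi.eq}
\zeta\log^2\frac\zeta\xi\le\Psi(\xi)+\Psi'(\xi)(\zeta-\xi)-\Psi(\zeta)
\qquad(0<\xi\le1,\ 0\le\zeta\le1).
\end{equation}
Put $M=-\log\xi\ge0$. If $\zeta=0$, the right side is $\xi(2M+4)\ge0$. Otherwise, put $d=\log(\xi/\zeta)\ge-M$. The right side of (\ref{psi.eq}) equals
\[
\zeta\left\{(2M+4)(e^d-1-d)-d^2\right\}.
\]
For $d\ge0$, we have $e^d-1-d\ge d^2/2$. For $-M\le d<0$, the inequality $e^{-|d|}\ge(2-|d|)/(2+|d|)$ gives $e^d-1-d\ge d^2/(2+|d|)\ge d^2/(2+M)$. In both cases the expression in braces is at least $d^2$, which proves (\ref{psi.eq}).

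For each $b$, the sequence $\pi_i(b)$ is a nonnegative martingale; in particular, it stays at zero once it is zero. Apply (\ref{psi.eq}) with $\xi=\pi_{i-1}(b)$ and $\zeta=\pi_i(b)$, and take expectations. The linear term vanishes, and the sum over $i$ telescopes. Since $\pi_0$ is uniform on $D$ elements, the sum in (\ref{qv.eq}) is at most
\[
\E\sum_b\Psi(\pi_0(b))=\log^2D+4\log D\le7\log^2D .
\]
\QED

\pf{Proposition \ref{zero.prop}}
Put $\lambda=\kappa\log D$, so that $\lambda\ge\log q$.

\medskip\noindent{\em Step 1: Division into blocks.}
The conditional entropies $H_j\DEF\E\iota_j=H(G_j|\sigma)$ satisfy
\[
H_0=0,\qquad H_s=s\lambda/\kappa,\qquad 0\le H_{j+1}-H_j\le\lambda .
\]
Let $j_0=r$. Let $j_i$ be the least $j\le s$ with $H_j\ge H_{j_{i-1}}+3\lambda$, as long as there is one, and let $j_N$ be the last index obtained. Then $3\lambda\le H_{j_i}-H_{j_{i-1}}<4\lambda$. Since $H_{j_0}\le r\lambda$ and $H_s-H_{j_N}<3\lambda$, we have
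\begin{equation}\label{N.eq}
\frac14\left(\frac s\kappa-r-3\right)\le N\le\frac{s}{3\kappa}.
\end{equation}
The $i$-th {\em block} consists of the positions $j_{i-1}<j\le j_i$. Call it {\em short} if $j_i-j_{i-1}\le r$. At most $s/r$ blocks are not short. Put
\[
\beta_i\DEF\Pr\{\iota_{j_i}-\iota_{j_{i-1}}<2\lambda\}.
\]
Chebyshev's inequality and Lemma \ref{var.lem} give
\begin{equation}\label{beta.eq}
\sum_{i=1}^N\beta_i\le\frac{7s\log^2D}{\lambda^2}=\frac{7s}{\kappa^2}.
\end{equation}

\medskip\noindent{\em Step 2: Coupling of the two halves.}
Given $\sigma$, let $G'=\prod_t(1-b_t'x)^\varepsilon$, where the $b_t'$ are independent and uniform on the opposite sets $Y_{t,1-\sigma_t}$. Let $\bar\sigma=(1-\sigma_t)_t$. Since $\sigma$ is uniform, $(\bar\sigma,G')$ has the same distribution as $(\sigma,G)$. Hence, Step 1 applies to $G'$ with the same blocks and the same numbers $\beta_i$. We call the conditional distributions of $G$ and of $G'$ given $\sigma$ their {\em original} distributions.

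We now generate $G$ and $G'$ jointly. First, draw $\sigma$, and draw $G_r$ and $G_r'$ independently given $\sigma$. Independently of these, draw $u$ uniformly from the polynomials of degree less than $r$. Then draw the blocks in increasing order, according to the following rule.

\begin{quote}
Given everything drawn so far, the $i$-th block of $G$ has its original conditional distribution given $(\sigma,G_{j_{i-1}})$, and the $i$-th block of $G'$ has its original conditional distribution given $(\sigma,G'_{j_{i-1}})$.
\end{quote}

We are free to couple these two blocks in any way. For blocks that are not short, and for the coefficients after $j_N$, we use the independent coupling.

Consider a short block, and write $j=j_{i-1}$ and $w=j_i-j\le r\le j$. There are polynomials $W,W'$ of degree less than $w$ with
\[
G_{j_i}=G_j+x^{j+1}W,\qquad G'_{j_i}=G'_j+x^{j+1}W' .
\]
Since $2j+2>j_i$, the product $WW'$ does not affect the coefficient of $x^{j_i}$ in $uh_{j_i}GG'$. Hence
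\begin{equation}\label{add.eq}
[x^{j_i}](uh_{j_i}GG')=c+X+X',
\end{equation}
where
\[
c=[x^{j_i}](uh_{j_i}G_jG_j'),\qquad X=[x^{w-1}](vW),\qquad X'=[x^{w-1}](v'W'),
\]
\[
v=uh_{j_i}G'_r\bmod x^r,\qquad v'=uh_{j_i}G_r\bmod x^r .
\]
The values $c,v,v'$ are known before the block is drawn. Let $\tau_i$ and $\tau_i'$ be the distances from uniform of the conditional distributions of $X$ and $X'$ prescribed by the rule. The distance between the distributions of $X$ and $-c-X'$ is at most $\tau_i+\tau_i'$. We can therefore couple $X$ and $X'$ so that (\ref{add.eq}) vanishes with conditional probability at least $1-\tau_i-\tau_i'$. We then draw $W$ given $X$, and $W'$ given $X'$, from their conditional distributions. This obeys the rule.

\medskip\noindent{\em Step 3: Counting the zeros.}
The coupling makes the pair $(G,G')$ depend on $u$, but each half alone remains independent of $u$. Indeed, the rule and induction on $i$ show that, conditionally on $(\sigma,u,G_r')$, the polynomial $G_{j_i}$ has its original distribution given $\sigma$. Thus, $u$ is uniform conditionally on $(\sigma,G_r',G_{j_{i-1}})$. Multiplication by the unit $h_{j_i}G_r'$ permutes the residues modulo $x^r$. Hence, $v$ is uniform and independent of $(\sigma,G_{j_{i-1}})$.

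Now $X$ is the inner product of the coefficient vector of $W$ with $w$ distinct coefficients of $v$. The conditional probability of the value of $W$ is $\exp(\iota_{j_{i-1}}-\iota_{j_i})$. Apply Lemma \ref{hash.lem} with $\eta=e^{-2\lambda}$ for each value of $(\sigma,G_{j_{i-1}})$, and average. We obtain
\[
\E\tau_i\le\beta_i+\tfrac12\sqrt{qe^{-2\lambda}}\le\beta_i+\tfrac12\,2^{-\kappa/2}.
\]
By symmetry, $\E\tau_i'$ satisfies the same bound.

Let $Z$ be the number of short blocks for which (\ref{add.eq}) vanishes. From (\ref{N.eq}), (\ref{beta.eq}), $r=16\kappa$ and $\kappa\ge256$, we have
\begin{align*}
\E Z&\ge N-\frac sr-2^{-\kappa/2}N-\frac{14s}{\kappa^2}\\
&\ge\left(\frac{s}{4\kappa}-4\kappa-\frac34\right)-\frac{s}{16\kappa}-\frac{s}{128\kappa}-\frac{7s}{128\kappa}
=\frac{s}{8\kappa}-4\kappa-\frac34 .
\end{align*}
The event $u=0$ contributes at most $sq^{-r}\le1/4$ to $\E Z$, because $q>2sD\ge4s$. Hence, some outcome with $u\ne0$ has $Z\ge s/(8\kappa)-4\kappa-1$. In every outcome, $GG'=\prod_{y\in B}(1-yx)^\varepsilon$ for a set $B=\{b_1,b_1',\ldots,b_s,b_s'\}$ of the required form. \QED

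\pf{Theorem \ref{main.thm}}
We may assume that $L>1344\kappa^2$, since otherwise the right side of (\ref{main.eq}) is not positive. Put
\[
r=16\kappa,\qquad s=\lfloor L/8\rfloor,\qquad \ell=\lfloor L/2\rfloor,\qquad m=k-L+\ell,\qquad m'=\min\{m,n-m\}.
\]
Then $D\ge2$, $r\le s\le\ell$, $2s\le m'\le n/2$, and $2sD\le n/2$. Hence, among $y_1,\ldots,y_n$ we can choose $2s$ disjoint sets $Y_{t,0},Y_{t,1}$ of size $D$, together with a set $C$ of $m'-2s$ further elements.

To a set $B$ as in Proposition \ref{zero.prop} we associate a set $A$ of size $m$. If $m\le n/2$, let $A=\{i:y_i\in B\cup C\}$ and $\varepsilon=-1$. Otherwise, let $A=\{i:y_i\notin B\cup C\}$ and $\varepsilon=1$. In both cases,
\[
\frac1{g_A}=h\prod_{y\in B}(1-yx)^\varepsilon
\]
for a unit $h$ that does not depend on $B$. Apply Proposition \ref{zero.prop} with $h_1=\cdots=h_s=h$, and let $B$ and $u$ be as provided there.

Put $a=\ell-r$. The polynomial $x^au$ is nonzero and has degree less than $\ell$. The coefficients of $x^au/g_A$ vanish at the positions $0,\ldots,a-1$, and at $a+j$ for every $j$ satisfying (\ref{zero.eq}). All these positions are less than $L$, because $a+s\le5L/8$. Therefore, (\ref{defect.eq}) gives
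\[
\delta\ge a+\left(\frac{s}{8\kappa}-4\kappa-1\right)-\ell+1=\frac{s}{8\kappa}-20\kappa\ge\frac{L}{64\kappa}-21\kappa .
\]
\QED

\medskip
Theorem \ref{main.thm} yields the lower bound on the field size.

\begin{cor}\label{field.cor}
If $L\ge10^8$ and Shamir's ramp scheme over $\F_q$ is strong for some evaluation points, then $q\ge\lfloor2n/L\rfloor^{\sqrt L/40}$. \QED
\end{cor}

\pf{Corollary \ref{field.cor}}
Otherwise, Theorem \ref{main.thm} applies with $\kappa=\lceil\sqrt L/39\rceil$. This integer satisfies $256\le\kappa\le\sqrt L/38$. Hence $L>1344\kappa^2$, and (\ref{main.eq}) gives $\delta>0$. \QED

\begin{rem}
Following \cite{IY}, one may try to repair the scheme by putting $S=S'T$, where $S'$ is the true secret and $T$ is a nonsingular matrix. Theorem \ref{main.thm} and Corollary \ref{field.cor} remain true for $S'$ whenever $T$ is upper triangular. Indeed, the coefficient of $S_i'$ in (\ref{form.eq}) is $[x^{L-i}](T_iu/g_A)$, where $T_i(x)=\sum_{j\ge i}T_{ij}x^{j-i}$ is a unit. It suffices to take $h_j=hT_{L-a-j}$ in the proof of Theorem \ref{main.thm}. We make no claim for other matrices $T$. \QED
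\end{rem}

\section{Evaluation Points with Small Defect}
In this section, we give upper bounds that complement those of section 3. We begin with random evaluation points.

\begin{thm}\label{random.thm}
If $2L\le k\le n$ and $q\ge n^3$, then there are evaluation points in $\F_q$ for which
\[
\delta<\frac{3k\log(2en/k)}{\log q}.
\]
\QED
\end{thm}

\pf{Theorem \ref{random.thm}}
Let $\Delta=\lceil3k\log(2en/k)/\log q\rceil$, and choose $y_1,\ldots,y_n\in\F_q$ independently and uniformly. They are distinct and nonzero with probability at least $1-n^2/q\ge1/2$.

If they are distinct and nonzero and $\delta\ge\Delta$, then by (\ref{defect.eq}) there are $\ell\in[L]$, a set $A$ of size $m=k-L+\ell$, and a set $Z\subseteq\{0,\ldots,L-1\}$ of size $\ell+\Delta-1$, such that
\begin{equation}\label{rank.eq}
\operatorname{rank}\left([x^{j-i}]\frac1{g_A}\right)_{j\in Z,\ 0\le i<\ell}<\ell .
\end{equation}
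The sizes of $A$ and of the complement of $Z$ add up to $k-\Delta+1$. Hence, the number of pairs $(A,Z)$ is at most $\sum_{i\le k}\binom{n+L}{i}\le(2en/k)^k$.

Fix such a pair; note that $\Delta\le L\le m$. Over the algebraic closure of $\F_q$, condition (\ref{rank.eq}) defines an algebraic set $\mathcal X$ in the $m$ variables $(y_i)_{i\in A}$. Its equations are minors, of degree at most $L^2$. We claim that $\dim\mathcal X\le m-\Delta$.

Consider the affine space of series $h$ modulo $x^L$ with constant term $1$, which has dimension $L-1$. Suppose that $uh$ vanishes at the positions in $Z$, where $u\ne0$ and $\deg u<\ell$. After scaling, $u=x^a\tilde u$ with $\tilde u(0)=1$. For each $a$, the polynomial $\tilde u$ has $\ell-1-a$ free coefficients. For fixed $\tilde u$, multiplication by $\tilde u$ is an affine automorphism of the space, and at least $\ell+\Delta-1-a$ specified coefficients of $\tilde uh$ must vanish. Hence, all such $h$ form a set of dimension at most $L-1-\Delta$. The fibers of the map $(y_i)_{i\in A}\mapsto1/g_A\bmod x^L$ have dimension at most $m-L+1$, since a fiber fixes $L-1$ of the $m$ nonconstant coefficients of $g_A$, and $g_A$ determines the $y_i$ up to order. This proves the claim.

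Choose $\Delta$ generic linear combinations of the equations of $\mathcal X$, one after another. Before each choice, every component of the current zero set has dimension greater than $m-\Delta$, and so it is not contained in $\mathcal X$. Thus, each choice lowers the dimension. It follows that $\mathcal X$ lies in an algebraic set of dimension at most $m-\Delta$. By B\'ezout's inequality \cite{Hei}, the sum of the degrees of its components is at most $L^{2\Delta}$. An irreducible variety of dimension $d$ and degree $d'$ has at most $d'q^d$ points with coordinates in $\F_q$, as is seen by slicing along a nonconstant coordinate and using induction. Therefore, (\ref{rank.eq}) has probability at most $(L^2/q)^\Delta$.

Since $L\le n/2$ and $q\ge n^3$, we have $L^2/q\le q^{-1/3}/4$. The probability that (\ref{rank.eq}) holds for some pair is thus at most
\[
(2en/k)^k\,q^{-\Delta/3}\,4^{-\Delta}\le1/4 .
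\]
Hence, some evaluation points give $\delta\le\Delta-1$. \QED

\medskip
Theorems \ref{main.thm} and \ref{random.thm} agree up to a constant factor when $L$ is proportional to $k$.

\begin{cor}\label{tight.cor}
Let $L\ge2\cdot10^8$, $2L\le k\le\min\{n,\gamma L\}$, and $n^3\le q\le(2n/L)^{\sqrt L/200}$. Then the least defect $\delta_{\min}$ over all evaluation points in $\F_q$ satisfies
\[
2^{-15}\,\frac{L\log(2n/L)}{\log q}\le\delta_{\min}\le5\gamma\,\frac{L\log(2n/L)}{\log q}.
\]
\QED
\end{cor}

\pf{Corollary \ref{tight.cor}}
The upper bound follows from Theorem \ref{random.thm}, since $\log(2en/k)\le\log(en/L)\le\frac32\log(2n/L)$. For the lower bound, put $\rho=\log q/\log(2n/L)$, so that $1\le\rho\le\sqrt L/200$. Let $\kappa=\max\{256,\lceil2\rho\rceil\}$. Since $D\ge\sqrt{2n/L}$, we have $q\le D^\kappa$. Furthermore, $\kappa\le\sqrt L/52$ and $\kappa\le256\rho$. Hence, (\ref{main.eq}) gives $\delta\ge L/(128\kappa)\ge2^{-15}L/\rho$. \QED

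\medskip
Theorem \ref{random.thm} gives $\delta=0$ over fields whose size is exponential in $k$. The next theorem removes the dependence on $k$. It uses the familiar device, found for instance in \cite{Bri}, of making each determinant a nonzero polynomial over a subfield in one field element.

\begin{thm}\label{strong.thm}
For all $1\le L\le k\le n$, there are a prime power $q\le(8n)^L$ and evaluation points in $\F_q$ for which Shamir's ramp scheme is strong. \QED
\end{thm}

\pf{Theorem \ref{strong.thm}}
Let $p$ be a prime with $n<p\le2n$. If $L=1$, any evaluation points in $\F_p$ will do. Assume that $L\ge2$, and choose distinct $a_1,\ldots,a_n\in\F_p$. We will take $y_i=\theta+a_i$, where $\theta$ lies in an extension of $\F_p$. By (\ref{defect.eq}), the scheme is strong if
\[
P_{A,Z}(\theta)\DEF\det\left([x^{j-i}]\frac1{g_A}\right)_{j\in Z,\ 0\le i<\ell}\ne0
\]
for all $\ell\in[L]$, all $A$ of size $m=k-L+\ell$, and all $Z\subseteq\{0,\ldots,L-1\}$ of size $\ell$.

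Regard $P_{A,Z}$ as a polynomial in $\theta$ over $\F_p$. Its degree is at most $d=\sum_{j\in Z}j-\binom\ell2\le L^2/4$, and its coefficient of $\theta^d$ is
\[
\det\left([x^{j-i}](1-x)^{-m}\right)_{j\in Z,\ 0\le i<\ell}.
\]
Suppose that this coefficient is zero. Then some nonzero $u=\sum_{i<\ell}u_ix^i\in\F_p[x]$ makes $u/(1-x)^m$ vanish at the positions in $Z$. For every $j\ge0$, we have
\[
[x^j]\frac{u}{(1-x)^m}=Q(j),\qquad Q(j)\DEF\sum_{i<\ell}u_i\binom{j-i+m-1}{m-1}.
\]
Here $Q$ is a polynomial over $\F_p$ of degree less than $m$, because $\ell\le m<p$. It vanishes on $Z$, and also at $-1,-2,\ldots,-(m-\ell)$. These $m$ integers lie in an interval of $k<p$ consecutive integers, and so they are distinct modulo $p$. Hence $Q=0$, which implies $u=0$, a contradiction. Thus, every $P_{A,Z}$ is a nonzero polynomial.

Next, we count these polynomials. The identity
\[
\frac1{g_A}=(1-\theta x)^{-m}\prod_{i\in A}\left(1-\frac{a_ix}{1-\theta x}\right)^{-1}
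\]
shows that $P_{A,Z}$ is determined by $Z$ and by $\prod_{i\in A}(1-a_ix)^{-1}\bmod x^L$. Hence, there are at most $2^Lp^{L-1}$ different polynomials. Their roots and the elements of $\F_p$ exclude at most $M=2^{L-2}L^2p^{L-1}+p$ values of $\theta$. Let $q$ be the least power of $p$ that exceeds $M$. Then $\F_q$ contains a suitable $\theta$, and $q\le pM\le(4p)^L\le(8n)^L$. \QED

\medskip
Let $q_{\min}(k,L,n)$ be the least $q$ for which Shamir's ramp scheme is strong for some evaluation points. We can now say exactly when it is polynomial.

\begin{cor}\label{poly.cor}
For any family of parameters $L\le k\le n$, the field size $q_{\min}(k,L,n)$ is bounded by a polynomial in $n$ if and only if $L$ is bounded. \QED
\end{cor}

\pf{Corollary \ref{poly.cor}}
Sufficiency follows from Theorem \ref{strong.thm}. Conversely, let $L\ge10^8$. Corollary \ref{field.cor} gives $q_{\min}\ge n^{\sqrt L/80}$ if $L\le\sqrt n$, and $q_{\min}\ge2^{n^{1/4}/40}$ otherwise. Since $n\ge L$, it follows that $\log q_{\min}/\log n\to\infty$ as $L\to\infty$. \QED

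\begin{ex}
Let $L=k$. For $|A|+|J|=k$, the variables $V_A$ and $S_J$ are independent if and only if the matrix $(\alpha_i^{j-1})_{j\in[k]\setminus J,\ i\in A}$ is nonsingular. Hence, the scheme is strong exactly when the $k\times n$ Vandermonde matrix $(\alpha_i^{j-1})$ has no singular square submatrix. For $k\ge2$, this property itself forces the $\alpha_i$ to be distinct and nonzero. Therefore, for $10^8\le k\le n$, such a matrix over $\F_q$ requires
\[
q\ge\lfloor2n/k\rfloor^{\sqrt k/40},
\]
and one exists for some $q\le(8n)^k$. In particular, an $n\times n$ matrix of this kind requires $q\ge2^{\sqrt n/40}$ for $n\ge10^8$. By contrast, the Hilbert (Cauchy) matrices used in \cite{IY} have the same property over every field with $q\ge n+k$. \QED
\end{ex}

\begin{rem}
A gap remains between the exponents $\sqrt L$ in Corollary \ref{field.cor} and $L$ in Theorem \ref{strong.thm}. It comes from the term $21\kappa$ in (\ref{main.eq}), which pays for the degree of the hashing polynomial $u$. In characteristic $2$, an elementary argument shows that a strong scheme needs $q\ge2^{L-1}$. Suppose that $q=2^\nu$ with $\nu\le L-2$. Any $\nu+1$ of the $y_i$ contain a nonempty subset with zero sum. Collecting disjoint subsets of this kind, we obtain a set $A$ with $\sum_{i\in A}y_i=0$ and $|A|=k-L+\ell$, where $1\le\ell\le L-1$. Then $z(x^{\ell-1}/g_A)\ge\ell$, and hence $\delta\ge1$. This argument does not extend to large characteristic, and we leave open whether $q\ge2^{\Omega(L)}$ is necessary over all finite fields. \QED
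\end{rem}

\end{document}
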